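# A Latent Dimension Threshold for Gibbs Sampling in Generalized Contextual Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—The GCL-PSMC algorithm of Xu, Xie and Lui handles latent features in contextual bandits by running a few warm-started Gibbs sweeps per round. We ask how its latent dimension should be chosen. In the Gaussian model with known noise variance, the answer depends on the number of actions and not on the true latent dimension. Let there be $K$ actions whose observed features have rank $r$, and let the algorithm use $\ell$ latent coordinates. If $\ell\ge K-r+3$, one sweep per round gives Bayesian regret $\tilde O(\sqrt T)$ for every sequence of action sets. If $\ell\le K-r-4$ and the observed features are not all equal, then $N$ sweeps per round give Bayesian regret $\tilde\Omega(T/N)$ for some sequence of action sets, even when the model is correct. Thus the correctly specified algorithm can have nearly linear regret in an environment where an overparameterized one has square-root regret. A somewhat larger latent dimension gives the near-minimax rate $\tilde O(\sqrt{KT})$. None of these bounds assumes that the chain mixes.**

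***Index Terms*—Generalized contextual bandit, Gibbs sampling, latent dimension, overparameterization, posterior sampling.**

## I. Introduction

Recommender systems choose among items whose appeal is only partly described by recorded features. Xu, Xie and Lui [1] model the mean evaluation of item $a$ as $x_a^\top\theta+y_a^\top\vartheta$, where $x_a$ is observed and $y_a\in\mathbb R^\ell$ is latent. Their GCL-PSMC algorithm alternately resamples the preferences $(\theta,\vartheta)$ and the latent features, continuing the chain from the previous round. They show that $O(\log t)$ sweeps in round $t$ give regret $\tilde O(\sqrt T)$, provided the chain is uniformly ergodic. The user must still choose $\ell$.

*Example 1:* A news site has 40 articles, each with five observed and five latent features. The operator knows the prior exactly and runs GCL-PSMC with $\ell=5$.

This choice looks unobjectionable. Under standard Gaussian priors, the terms $y_a^\top\vartheta$ are independent $\mathcal N(0,|\vartheta|^2)$ variables given $\vartheta$. Statistically, $\ell$ only determines the prior of the scalar $|\vartheta|$. It has a much larger effect on the sampler.

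*Example 2:* In Example 1, suppose that the articles shown so far happen to be almost explained by their observed features. A new article arrives, with poor observed features and excellent latent ones. Exact posterior sampling soon draws a large $|\vartheta|$ and tries it. The Gibbs sampler holds the latent features fixed while it updates $(\theta,\vartheta)$. These ten coordinates must then fit more than ten accurately known means, so they can hardly move.

*How large must the latent dimension be for a few sweeps per round to suffice?* We answer this question up to an additive constant. Our contributions are as follows.

1. For $\ell\ge K-r+3$, we prove Bayesian regret $\tilde O(\sqrt T)$ with any positive number of sweeps, whatever the true latent dimension.
2. For $\ell$ of order $K+\log T$ and bounded mean evaluations, we prove regret $O(\sqrt{KT}\log^{3/2}T)$ with an absolute constant.
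3. For $\ell\le K-r-4$, we prove a Bayesian regret lower bound $\tilde\Omega(T/N)$. It holds under the standard prior and for every feature matrix whose rows are not all equal.

Section II reviews earlier work, and Section III defines the model. Section IV states the results, and Section V concludes. The proofs are in the appendices.

## II. Related Work

### A. Bandits With Latent Features

Wang *et al.* [2] introduced hidden features into linear contextual bandits and estimated them by coordinate descent. Xu *et al.* [1] added a nonlinear feedback map and proposed posterior sampling. When the variance of the latent terms is known, the model is a Gaussian hierarchical bandit, as in [3]. Here that variance is $|\vartheta|^2$, and the sampler has to explore it. We know of no earlier regret bound for GCL-PSMC that does not assume convergence of its chain.

### B. Approximate Posterior Sampling

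Mazumdar *et al.* [4] obtain logarithmic regret with a constant number of warm-started Langevin steps under strong log-concavity. Xu *et al.* [5] analyze Langevin sampling for linear contextual bandits. Neither result covers our bilinear posterior, which is not log-concave. Gibbs samplers are also used in [6] and [7], and the latter leaves the regret of its sampler open.

Phan *et al.* [8] construct approximations with small constant divergence from the posterior and linear regret. A recent preprint [9] obtains linear regret when a Laplace approximation tracks a wrong local mode. Our lower bound concerns an existing Gibbs algorithm with exact conditional distributions, and our upper bounds remove the failure by changing one of its parameters.

Slow mixing of noncentered Gibbs samplers under informative data is well known [10], as is the use of redundant parameters to accelerate a sampler [11]. Our contribution is to locate the dimension at which the regret changes. The passage from accuracy and optimism to regret follows ideas of Agrawal and Goyal [12], [13]. The lower bound uses moment identities from shrinkage estimation [14].

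## III. Sequential Decision Model

### A. Reward Model

There are $K\ge2$ actions. Their observed features are the rows $x_a^\top$ of a fixed matrix $X\in\mathbb R^{K\times d}$ of rank $r$. The mean evaluation of action $a$ is

$$\mu_a=x_a^\top\theta^*+(y_a^*)^\top\vartheta^*,$$

where $\theta^*\in\mathbb R^d$ and $y_a^*,\vartheta^*\in\mathbb R^{\ell_*}$ are independent standard Gaussian vectors and $\ell_*\ge1$.

In round $t\le T$, the decision maker chooses $A_t$ from a nonempty set $\mathcal A_t$. These sets are fixed in advance. The $i$th play of action $a$ returns $g(\mu_a+\nu_{a,i})$, where the $\nu_{a,i}$ are independent standard Gaussians. The known map $g:\mathbb R\to[0,1]$ is strictly increasing and 1-Lipschitz, for example the sigmoid. Hence the evaluation $\mu_a+\nu_{a,i}$ can be recovered from the reward.

### B. The GCL-PSMC Algorithm

The algorithm uses the same model with a latent dimension $\ell\ge1$, which may differ from $\ell_*$. As in the experiments of [1], its priors are standard Gaussian and the noise variance is known, so the variance update is omitted. Write $w=(\theta,\vartheta)$, and let $Y\in\mathbb R^{K\times\ell}$ hold the sampled latent features.

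> **Algorithm 1** (GCL-PSMC [1]). Draw $Y$ from its prior. In each round $t$:
>
> 1. Perform $N_t\ge1$ sweeps. A sweep draws $w$ given $Y$ and the history, and then draws $Y$ given $w$ and the history.
> 2. Compute the scores $\tilde\mu=X\theta+Y\vartheta$ and play $A_t\in\arg\max_{a\in\mathcal A_t}\tilde\mu_a$.
> 3. Record the reward and retain $Y$ for the next round.

The numbers $N_t$ are deterministic. The mean reward $\bar g(x)=\mathbb E\,g(x+\nu_{1,1})$ is strictly increasing, so step 2 maximizes the sampled expected reward.

### C. Performance Metric

The regret and the Bayesian regret are

$$R_T(\mu)=\mathbb E\Big[\sum_{t\le T}\Big(\max_{a\in\mathcal A_t}\bar g(\mu_a)-\bar g(\mu_{A_t})\Big)\,\Big|\,\mu\Big],\qquad R_T^{\rm Bay}=\mathbb E\,R_T(\mu).$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $X,\ell,\ell_*,g$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $M^+$ for the pseudoinverse, and $|x|_M^2=x^\top Mx$.

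## IV. Regret Analysis

We first describe one sweep, and then treat large and small latent dimensions.

### A. Structure of One Sweep

Let $n_a$ be the current number of plays of $a$, and let $D=\operatorname{diag}(n_a)$. Let $v_a$ be the average observed evaluation, with $v_a=0$ if $n_a=0$. Put

$$Z=[X,Y],\qquad \tau=|\vartheta|,\qquad \rho_a=\frac{n_a\tau^2}{1+n_a\tau^2}.$$

**Lemma 1:** The update of $w$ is $w=\hat w+G^{-1/2}\xi'$, where $G=I+Z^\top DZ$, $\hat w=G^{-1}Z^\top Dv$, and $\xi'$ is a fresh standard Gaussian vector. Moreover,

$$\mathcal E(w):=|w|^2+|Zw-v|_D^2=\mathcal E(\hat w)+|w-\hat w|_G^2. \tag{1}$$

In an orthonormal basis of $\mathbb R^\ell$ that starts with $\vartheta/\tau$, the update of $Y$ is $Y=[y,W]$, where the first column has entries

$$y_a=\frac{\rho_a}{\tau}(v_a-x_a^\top\theta)+\sqrt{1-\rho_a}\,\xi_a. \tag{2}$$

The entries of $\xi\in\mathbb R^K$ and $W\in\mathbb R^{K\times(\ell-1)}$ are fresh independent standard Gaussians.

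Lemma 1 is [1, Lemma 2] in a convenient basis, and follows by completing squares. The scores $\tilde\mu=X\theta+\tau y$ do not involve $W$. Thus each sweep supplies $\ell-1$ fresh columns about which the next action reveals nothing. The threshold occurs roughly where $B=[X,W]$ begins to span $\mathbb R^K$.

### B. Large Latent Dimension

**Theorem 1:** Suppose $\ell\ge K-r+3$. For every $\ell_*\ge1$, all action sets, all $N_t\ge1$ and all $T\ge2$,

$$R_T^{\rm Bay}\le C\sqrt T\log^6T.$$

Theorem 1 shows that one sweep per round suffices and that the true latent dimension need not be known. Its constant depends on $X$ and may be large. A further increase in $\ell$ removes this dependence.

**Theorem 2:** There is an absolute constant $C$ with the following property. Suppose $K\le T$, $\max_a|x_a|\le1$, $\max_a|\mu_a|\le L$ and $\ell\ge C(K+L^2+\log T)$. Then, for all action sets and all $N_t\ge1$,

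$$R_T(\mu)\le C\sqrt{KT}\log^{3/2}T.$$

This is within logarithmic factors of the minimax rate $\sqrt{KT}$. Under the prior, $\max_a\mu_a^2=O((\ell_*+\log T)\log T)$ with probability $1-1/T$. Taking $L^2$ of this order gives the same bound on Bayesian regret.

### C. Small Latent Dimension

**Theorem 3:** Suppose $\ell\le K-r-4$ and the rows of $X$ are not all equal. For every $\ell_*\ge1$ and all sufficiently large $T$, there is a sequence of action sets such that, whenever $1\le N_t\le N\le T/\log^5T$ for all $t$,

$$R_T^{\rm Bay}\ge\frac{cT}{N(\log T)^{3(r+\ell)+13}}.$$

Moreover, $R_T(\mu)\ge cT/(N\log^4T)$ for some $\mu$ with $|\mu|\le C$.

Theorem 3 makes Example 2 precise. The prior and the features do not depend on $T$. The action sets cycle through some old actions and introduce a new one halfway through the horizon. Theorems 1 and 3 together give the following comparison.

**Corollary 1:** Suppose $K\ge r+\ell_*+4$ and the rows of $X$ are not all equal. Consider the largest Bayesian regret over sequences of action sets.

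1. With the correct dimension $\ell=\ell_*$ and $T^{o(1)}$ sweeps per round, this regret is $T^{1-o(1)}$. Reducing it to $\tilde O(\sqrt T)$ requires $\max_tN_t\ge T^{1/2-o(1)}$.
2. With $\ell=K-r+3$ and one sweep per round, it is $\tilde O(\sqrt T)$.

In particular, the uniform ergodicity hypothesis of [1, Corollary 1] cannot hold in the first case. The synthetic experiments of [1] satisfy the dimension condition of Theorem 3. They use a fixed action set and $T=2000$, so they do not conflict with this asymptotic result.

## V. Conclusion

The regret of GCL-PSMC with few sweeps changes from nearly linear to at most $\tilde O(\sqrt T)$ at latent dimension $K-\operatorname{rank}X+O(1)$. The true latent dimension does not enter this threshold. We have not settled the six values $K-r-3\le\ell\le K-r+2$, unknown noise variances, or the lower bound for a fixed action set.

## References

[1] X. Xu, H. Xie, and J. C. S. Lui, "Generalized contextual bandits with latent features: Algorithms and applications," *IEEE Trans. Neural Netw. Learn. Syst.*, doi: 10.1109/TNNLS.2021.3124603.

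[2] H. Wang, Q. Wu, and H. Wang, "Learning hidden features for contextual bandits," in *Proc. CIKM*, 2016.

[3] J. Hong, B. Kveton, M. Zaheer, and M. Ghavamzadeh, "Hierarchical Bayesian bandits," in *Proc. AISTATS*, 2022.

[4] E. Mazumdar, A. Pacchiano, Y. Ma, P. L. Bartlett, and M. I. Jordan, "On Thompson sampling with Langevin algorithms," arXiv:2002.10002, 2020.

[5] P. Xu, H. Zheng, E. Mazumdar, K. Azizzadenesheli, and A. Anandkumar, "Langevin Monte Carlo for contextual bandits," in *Proc. ICML*, 2022.

[6] B. Dumitrascu, K. Feng, and B. E. Engelhardt, "PG-TS: Improved Thompson sampling for logistic contextual bandits," in *Proc. NeurIPS*, 2018.

[7] A. Gleich, E. Laber, and A. Volfovsky, "Adaptive policy learning under unknown network interference," arXiv:2605.11191, 2026.

[8] M. Phan, Y. Abbasi-Yadkori, and J. Domke, "Thompson sampling with approximate inference," arXiv:1908.04970, 2019.

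[9] "Bounded-memory Dirichlet process posterior sampling: Logarithmic regret where parametric approximations stall," arXiv:2612.39248, 2026.

[10] O. Papaspiliopoulos, G. O. Roberts, and M. Sköld, "A general framework for the parametrization of hierarchical models," *Statist. Sci.*, vol. 22, 2007.

[11] J. S. Liu and Y. N. Wu, "Parameter expansion for data augmentation," *J. Amer. Statist. Assoc.*, vol. 94, 1999.

[12] S. Agrawal and N. Goyal, "Thompson sampling for contextual bandits with linear payoffs," in *Proc. ICML*, 2013.

[13] S. Agrawal and N. Goyal, "Further optimal regret bounds for Thompson sampling," in *Proc. AISTATS*, 2013.

[14] M. E. Bock, "Minimax estimators of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 3, 1975.

[15] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

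## Appendix A: Gaussian Preliminaries

**Lemma 2:** Let $X$ have $m$ rows and rank $r$, and let $W$ be an $m\times j$ standard Gaussian matrix. Then $\mathbb E\|[X,W]^+\|^p<\infty$ for $0<p<|m-r-j|+1$.

*Proof:* Rotate the rows so that $[X,W]$ is the first matrix below, with $X_1$ of full row rank $r$. The second matrix is a generalized inverse of the first:

$$\begin{pmatrix}X_1&W_1\\0&W_2\end{pmatrix},\qquad \begin{pmatrix}X_1^+&-X_1^+W_1W_2^+\\0&W_2^+\end{pmatrix}.$$

The pseudoinverse has the smallest Frobenius norm among generalized inverses. Its norm is therefore at most $C(1+\|W_1\|)(1+\|W_2^+\|)$. The two factors are independent. Finally, $\|W_2^+\|^2$ is the trace of an inverse Wishart matrix whose diagonal entries have law $1/\chi^2_{|m-r-j|+1}$. ∎

**Lemma 3:** Let $\phi\sim\mathcal N(\phi_0,I_4)$. Put $\lambda=|\phi_0|^2$, $\beta=\phi_0^\top\phi/|\phi|^2$ and $\gamma=\mathbb E|\phi|^{-2}$. Then

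$$\frac1{2+\lambda}\le\gamma\le\min\Big\{\frac12,\frac1\lambda\Big\},\qquad \mathbb E\beta^2\le\mathbb E\beta=1-2\gamma\le\min\{1,\lambda\}.$$

*Proof:* Let $P$ be Poisson with mean $\lambda/2$, so that $|\phi|^2$ has law $\chi^2_{4+2P}$. We use the identities [14]

$$\mathbb E[\phi f(|\phi|^2)]=\phi_0\,\mathbb Ef(\chi^2_{6+2P}),$$

$$\mathbb E[\phi\phi^\top f(|\phi|^2)]=I\,\mathbb Ef(\chi^2_{6+2P})+\phi_0\phi_0^\top\,\mathbb Ef(\chi^2_{8+2P}).$$

Together with $\lambda\mathbb Ef(P)=\mathbb E[2Pf(P-1)]$, they give

$$\gamma=\mathbb E\frac1{2+2P}=\frac{1-e^{-\lambda/2}}\lambda,\qquad \mathbb E\beta=\lambda\mathbb E\frac1{4+2P}=\mathbb E\frac P{1+P},$$

$$\mathbb E\beta^2=\lambda\mathbb E\frac{1+2P}{(4+2P)(2+2P)}.$$

The claims follow, with Jensen's inequality for the lower bound on $\gamma$. ∎

We also need a formula for the scores. Define $z_{a,n}=n^{-1/2}\sum_{i\le n}\nu_{a,i}$ and $z_{a,0}=0$. Put $z_a=z_{a,n_a}$, $z_*=\max_{a,n\le T}|z_{a,n}|$ and $q_a=(\mu_a-x_a^\top\theta)/\tau$. Equation (2) gives

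$$\tilde\mu_a-\mu_a=\tau\sqrt{1-\rho_a}\,\big(\xi_a+\sqrt{\rho_a}\,z_a-\sqrt{1-\rho_a}\,q_a\big). \tag{3}$$

For $n_a\ge1$, the prefactor is at most $n_a^{-1/2}$. Set

$$e_a=\min\{1,|\tilde\mu_a-\mu_a|\},\qquad s_a=\max\{1,n_a\}^{-1/2}.$$

In a given round, let $a^*$ be an optimal available action and let $\Delta_a=\min\{1,\mu_{a^*}-\mu_a\}$. The regret of that round is at most $\Delta_{A_t}$. We write $\bar\Phi$ for the Gaussian upper tail and use $\bar\Phi(x)\ge ce^{-x^2/2}/(1+x)$ for $x\ge0$.

## Appendix B: Proof of Theorem 1

We may assume that $T$ is large. Condition on $\mu$ and all the $\nu_{a,i}$, and suppose that

$$z_*\le3\sqrt{\log T},\qquad \max_a|\mu_a|\le2\log T. \tag{4}$$

Since $\mathbb Ee^{|\mu_a|/2}<\infty$, condition (4) fails with probability at most $C/T$. Its failure contributes at most $C$ to the regret.

Fix a round $t$. Let $[y,W]$ be the matrix that enters its last update of $w$, written as in Lemma 1. Any basis will do for the initial prior draw. Let $\mathbb P_t$ and $\mathbb E_t$ condition additionally on $y$ and the history before round $t$.

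Under $\mathbb P_t$, the matrix $W$ is standard Gaussian. This holds even when $N_t=1$, because the preceding action does not depend on $W$. Below, $w$ is the output of this last update, and $\xi$ is the noise in the update of $Y$ that follows it.

*Step 1: Accuracy.* Define

$$\Gamma=\min\Big\{\sqrt T,\ 1+\max_a(|\xi_a|+|z_a|+|q_a|)\Big\}.$$

By (3), $e_a\le\Gamma s_a$ for every $a$. We claim that

$$\mathbb E_t\Gamma^2\le\Lambda^2,\qquad \Lambda=C\log^2T. \tag{5}$$

The matrix $B=[X,W]$ has full row rank almost surely. Evaluating (1) at the coefficients $B^+v$, with coefficient zero on $y$, gives $|\hat w|\le|B^+v|$. Hence $|\theta|\le\|B^+\||v|+|\xi'|$.

The vectors $h$ with $Wh\in\operatorname{col}X$ form a space of dimension at least $\ell-1-(K-r)\ge2$. Each gives a vector $(-X^+Wh,0,h)\in\ker Z$. Choose a plane of such vectors. Since $G$ acts as the identity on this plane, the projection of $w$ onto it is, given $Y$, a standard Gaussian independent of the remaining component.

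Fix that remaining component. Any two projections that both give $\tau\le x$ have their $h$-parts within $2x$, so they are within $Cx(1+\|W\|)$ of each other. Therefore

$$\mathbb P_t(\tau\le x\mid W)\le Cx^2(1+\|W\|)^2. \tag{6}$$

Outside an event of probability $1/T$, both $\|W\|$ and $|\xi'|$ are at most $C\sqrt{\log T}$. In that case $\max_a|q_a|\le M/\tau$, where $M=C(1+\|B^+\|)\log T$. For $\|W\|\le C\sqrt{\log T}$, inequality (6) gives

$$\mathbb E_t[\min\{T,M^2/\tau^2\}\mid W]\le1+\int_1^T\frac{CM^2\log T}{x}\,dx\le1+CM^2\log^2T.$$

Lemma 2 gives $\mathbb E\|B^+\|^2\le C$. This proves (5).

*Step 2: Optimism.* Let $\mu_{(2)}$ be the second largest of all $K$ means. Put $U=1+\max\{0,\mu_{(2)}\}$ and $\mu^\dagger=\min\{\mu_{a^*},U\}$. We claim that

$$\mathbb P_t(\tilde\mu_{a^*}\ge\mu^\dagger)\ge p:=\frac{c\,e^{-1.2U-z_*^2/2}}{1+z_*}. \tag{7}$$

Let $f$ be the last column of $W$, and let $\chi$ be its coefficient in $w$. Delete this column from $Z$ and $B$ to obtain $Z_0$ and $B_0$. Define

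$$H=D^{1/2}(I+D^{1/2}Z_0Z_0^\top D^{1/2})^{-1}D^{1/2},\qquad \alpha=Hv.$$

Gaussian conditioning gives

$$\chi\mid Y\sim\mathcal N\Big(\frac{f^\top\alpha}{1+f^\top Hf},\frac1{1+f^\top Hf}\Big),\qquad \mathbb E_t[\theta\mid Y,\chi]=X^\top(\alpha-\chi Hf).$$

The matrix $B_0$ has full row rank, and $H\preceq(B_0B_0^\top)^{-1}$. Thus there is a constant $C_0$ such that $H\preceq C_0I$ with probability at least $1/2$, whatever $y$ and $D$ are. Put $\delta=(10C_0)^{-1/2}$ and consider three further events in turn.

- Since $f$ is independent of $Z_0$, with probability at least $c$ we have $|f|\le\delta$ and $f^\top\alpha\ge\delta|\alpha|/2$. Then $f^\top Hf\le0.1$.
- With conditional probability at least $\bar\Phi(\sqrt{1.1U})$, we have $\chi\ge\delta|\alpha|/2.2+\sqrt U$.
- With conditional probability at least $1/2$, the variable $x_{a^*}^\top\theta$ is at least its conditional mean, and hence at least $-C\chi$.

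Since $\tau\ge\chi$, these events imply $(\mu^\dagger-x_{a^*}^\top\theta)/\tau\le\sqrt U+C$.

Identity (3) remains valid when $\mu_{a^*}$ is replaced by $\mu^\dagger$ throughout, and this replacement only increases $z_{a^*}=\sqrt{n_{a^*}}(v_{a^*}-\mu_{a^*})$. By Cauchy–Schwarz, the event in (7) now occurs whenever

$$\xi_{a^*}\ge\big(z_*^2+(\sqrt U+C)^2\big)^{1/2}.$$

Multiplying the probabilities proves (7). The exponent in $U$ is $-1.05U-O(\sqrt U)$, which is at least $-1.2U-C$.

*Step 3: Summation.* Let $b\in\mathcal A_t$ minimize $\Delta_b+\Lambda s_b$, and call the minimum $m_t$. Since $\tilde\mu_{A_t}\ge\tilde\mu_b$, we have $\Delta_{A_t}\le\Delta_b+e_b+e_{A_t}$. Thus

$$\mathbb E_t\Delta_{A_t}\le m_t+\mathbb E_t[\Gamma s_{A_t}].$$

Every available $a\ne a^*$ has $\mu_a\le U-1$, so $\Delta_a=\min\{1,\mu^\dagger-\mu_a\}$. On the event in (7), it follows that $\Delta_{A_t}\le e_{A_t}$, and hence $m_t\le(\Gamma+\Lambda)s_{A_t}$. Therefore $p\,m_t\le\mathbb E_t[(\Gamma+\Lambda)s_{A_t}]$. By (5),

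$$\mathbb E_t\Delta_{A_t}\le\frac{3\Lambda}{p}\sqrt{\mathbb E_ts_{A_t}^2}.$$

On every trajectory, $\sum_ts_{A_t}^2\le K(2+\log T)$. Conditional on $\mu$ and the noise, the expected regret is consequently at most $Cp^{-1}\sqrt T\log^{5/2}T$.

It remains to average $1/p$. The variables $U$ and $z_*$ are independent, and

$$\mathbb Ee^{1.2U}\le C+C\sum_{a\ne b}\mathbb Ee^{0.6(\mu_a+\mu_b)}\le C\,\mathbb Ee^{0.36|\vartheta^*|^2}<\infty.$$

For $x\ge1$, split $\{1,\ldots,T\}$ into $O(x^2\log T)$ blocks on which $n$ varies by a factor of at most $1+x^{-2}$. Doob's inequality for the exponential martingale on each block gives $\mathbb P(z_*>x)\le Cx^2e^{-x^2/2}\log T$. Integrating this bound yields

$$\mathbb E\big[(1+z_*)e^{z_*^2/2};\,z_*\le3\sqrt{\log T}\big]\le C\log^{7/2}T.$$

Combining these estimates proves the theorem. ∎

## Appendix C: Proof of Theorem 2

All constants in this appendix are absolute. Call a round *regular* if, after its last update of $w$, every action satisfies $|z_a|\le3\sqrt{\log T}$ and $|q_a|\le1$.

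Put $L'=L+3\sqrt{\log T}$. The least singular value of an $i\times j$ standard Gaussian matrix, with $i\le j$, is at least $\sqrt j-\sqrt i-x$ with probability at least $1-e^{-x^2/2}$ [15]. The assumption on $\ell$ therefore gives the following, outside an event of probability $C/T$.

- We have $z_*\le3\sqrt{\log T}$, and the least singular value of $W$ is at least $\sqrt K$. By (1), $|\hat w|\le|W^+v|\le L'$.
- Since $G\succeq I$, all actions satisfy $|\mu_a-x_a^\top\theta|\le L+L'+3\sqrt{\log T}=2L'$.
- We have $\tau\ge2L'$, because the projection of $\vartheta$ onto the kernel of the incoming $Y$ is standard Gaussian in dimension at least $\ell-K$.

Irregular rounds thus contribute at most $C$ to the regret. In regular rounds, (3) gives $e_a\le C\sqrt{\log T}\,s_a$ for all $a$, except with probability $C/T$.

Let $O_t$ be the event that every available $a\ne a^*$ has $\tilde\mu_a<\mu_{a^*}$. Then

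$$\Delta_{A_t}\le e_{A_t}+e_{a^*}\mathbf 1_{O_t}.$$

Since $\sum_ts_{A_t}\le3\sqrt{KT}$, it suffices to bound the expected sum of $s_{a^*}\mathbf 1_{O_t}$ over regular rounds by $C\sqrt{KT}\log T$. Rounds with $n_{a^*}\ge T/K$ contribute at most $\sqrt{KT}$.

For another regular round, condition on the reward noise and everything before the last update of $Y$. The scores are then independent. By (3), the conditional probabilities satisfy

$$\mathbb P(A_t=a^*)\ge\mathbb P(O_t)\,\bar\Phi\Big(\sqrt{z_{a^*}^2+1}\Big).$$

Each action is played at most once at each value of its count. These rounds therefore contribute at most

$$C\sum_a\sum_{0\le n<T/K}\frac{\mathbb E[(1+|z_{a,n}|)e^{z_{a,n}^2/2};\,|z_{a,n}|\le3\sqrt{\log T}]}{\sqrt{\max\{1,n\}}}\le C\sqrt{KT}\log T.\qquad∎$$

## Appendix D: Proof of Theorem 3

### 1) The Instance

Since $K>r$, some action, labeled $0$, has its feature vector in the span of the others. Choose an action $1$ with $x_1\ne x_0$. Extend it to a set of $m=r+\ell+3$ *old* actions $1,\ldots,m$, excluding $0$, whose features span the row space of $X$.

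The component of $\theta$ orthogonal to this space affects nothing, so we may assume $d=r$. Unplayed actions do not affect the updates of $w$. From now on, $X,Y,D,v$ refer to the old actions only, and $X$ has full column rank.

Offer the old actions one at a time in cyclic order. After round $\lfloor T/2\rfloor$, also offer action $0$ whenever action $1$ is offered. Put

$$\varepsilon=\log^{-3}T,\qquad J=\lfloor T/\log^4T\rfloor,\qquad \theta_\circ=\frac{x_1-x_0}{4|x_1-x_0|},\qquad w_\circ=(\theta_\circ,0).$$

Choose a unit vector $u\perp\operatorname{col}X$, and consider means that satisfy

$$|(\mu_1,\ldots,\mu_m)^\top-X\theta_\circ-2\varepsilon u|\le\varepsilon/2,\qquad 1\le\mu_0-\mu_1\le2. \tag{8}$$

The prior density of these $m+1$ means is bounded below on bounded sets, as one sees by restricting to $|\theta^*|\le1\le|\vartheta^*|\le2$. Hence (8) has probability at least $c\varepsilon^m$. It suffices to prove $R_T(\mu)\ge cJ/N$ under (8).

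Condition on reward noise for which $z_*$ and all $|\nu_{a,i}|$, $i\le T$, are at most $3\sqrt{\log T}$. This event has probability $1-o(1)$. Consider the auxiliary run that computes all scores but always plays the old action. It agrees with the actual run until the latter first selects action $0$. Its data are now deterministic.

Number the sweeps so that sweep $J$ is the last one of round $\lfloor T/2\rfloor$. Sweeps $0,\ldots,2J$ all occur between rounds $T/4$ and $T$. Between consecutive values $w$ and $w'$, the algorithm updates $Y$ with data $(D,v)$ and then updates $w$ with data $(D',v')$. These differ by at most one observation. For $n=\min_an_a\ge cT$, all counts in $D$ and $D'$ belong to $\{n,n+1\}$, and

$$|v-X\theta_\circ-2\varepsilon u|\le\tfrac34\varepsilon,\qquad |v'-v|\le C\sqrt{\log T}/T. \tag{9}$$

### 2) Two Drift Inequalities

Define

$$\omega=w-w_\circ,\qquad \psi=\min\{\varepsilon^2,\ T^{-1}+(T\tau)^{-2}\},$$

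and define $\omega',\psi',\tau'$ from $w'$ in the same way. Note that $\psi\ge1/T$.

**Lemma 4:** For each of these transitions, conditional on $w$,

$$\mathbb E|\omega'|^2\le\Big(1-\frac{c\psi}{\varepsilon^2}\Big)|\omega|^2+C_1\psi\log T\qquad\text{if }|\omega|\le T^{2/3}, \tag{10}$$

$$\mathbb E\psi'\le\psi/2+2/T\qquad\text{if }|\omega|\le1. \tag{11}$$

*Proof:* Use the coordinates $Z=[X,y,W]$ of Lemma 1. Coefficient vectors for $B=[X,W]$ are padded with a zero in the $y$-coordinate. Put

$$\rho=\frac{n\tau^2}{1+n\tau^2},\qquad \sigma^2=\frac{1+1/n}{\rho}\ge1,\qquad \tilde\omega=(\theta-\theta_\circ,\ \tau/\rho,\ 0).$$

Direct calculation gives

$$|\tilde\omega|^2\le|\omega|^2+2\sigma^2/n,\qquad c\psi\le\min\{\varepsilon^2,\sigma^2/n\}\le C\psi. \tag{12}$$

By (2), $Z\tilde\omega=\zeta+S\xi$, where $S=\operatorname{diag}(\tau\sqrt{1-\rho_a}/\rho)$ and

$$\zeta_a=v_a-x_a^\top\theta_\circ+(\rho_a/\rho-1)(v_a-x_a^\top\theta).$$

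Let $\zeta'=v'-X\theta_\circ$. Since $0\le\rho_a/\rho-1\le1/n$ and $|\omega|\le T^{2/3}$, (9) implies

$$|\zeta-2\varepsilon u|\le\varepsilon,\qquad |\zeta'-\zeta|_{D'}^2\le C(\log T+|\omega|^2)/T. \tag{13}$$

A bar will denote left multiplication by $D'^{1/2}$. Set $\eta=\bar Z\tilde\omega=\bar\zeta+\bar S\xi$. This vector is independent of $W$, and its coordinates are independent with variances

$$\frac{n_a'}{n\rho}\cdot\frac{1+n\tau^2}{1+n_a\tau^2}\in[(1+1/n)^{-2}\sigma^2,\ \sigma^2]. \tag{14}$$

Let $Q$ be the orthogonal projection onto $(\operatorname{col}\bar B)^\perp$, which has dimension $4$. Put $\kappa=\|B^+\|$ and $\delta=\operatorname{dist}(\zeta,\operatorname{col}B)/\varepsilon\le3$. Then

$$\|\bar B^+\|^2\le\kappa^2/n,\qquad \sqrt n\,\delta\varepsilon\le|Q\bar\zeta|\le|\bar\zeta|\le C\sqrt n\,\varepsilon. \tag{15}$$

The space $(\operatorname{col}B)^\perp$ is a uniformly random four-dimensional subspace of $(\operatorname{col}X)^\perp$. By (13), the projection of $\zeta$ onto the latter space has length at least $\varepsilon$. Hence

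$$\mathbb P(\delta\le x)\le Cx^4,\qquad \mathbb E[(1+\kappa^2)\delta^{-2}]\le C. \tag{16}$$

The second bound follows from Hölder's inequality, using $\mathbb E\delta^{-18/5}\le C$ and the bound $\mathbb E\kappa^{9/2}\le C$ from Lemma 2.

*Proof of (10).* Let $b=\bar Z^+\bar\zeta$ and $f=Z^\top D'(\zeta'-\zeta)-w_\circ$. With $G=I+\bar Z^\top\bar Z$, Lemma 1 gives

$$\mathbb E[\omega'\mid Y]=(I-G^{-1})b+G^{-1}f.$$

By convexity in each eigendirection of $G$, the squared norm of this vector is at most $|b|^2+f^\top G^{-1}f$. Since $|w_\circ|=1/4$ and $\bar ZG^{-1}\bar Z^\top\preceq I$,

$$f^\top G^{-1}f\le2|\zeta'-\zeta|_{D'}^2+\tfrac18\operatorname{tr}G^{-1}.$$

The matrix $\bar Z$ has full column rank almost surely, so $\operatorname{tr}G^{-1}\le\|\bar Z^+\|^2$. Adding the conditional variance and using (13), we obtain

$$\mathbb E[|\omega'|^2\mid Y]\le\Xi+\frac{C(\log T+|\omega|^2)}T,\qquad \Xi=|b|^2+\tfrac98\|\bar Z^+\|^2. \tag{17}$$

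Define

$$b_0=\bar B^+\bar\zeta,\qquad b_1=\tilde\omega-\bar B^+(\eta-\bar\zeta),\qquad \beta=\frac{\bar\zeta^\top Q\eta}{|Q\eta|^2}.$$

Since $\bar Z(b_1-b_0)=Q\eta$, we have $\bar Z^+=\bar B^++(b_1-b_0)(Q\eta)^\top/|Q\eta|^2$. Consequently,

$$b=\beta b_1+(1-\beta)b_0,\qquad \|\bar Z^+\|^2=\|\bar B^+\|^2+\frac{|b_1-b_0|^2}{|Q\eta|^2}.$$

Thus $\Xi$ is a nonnegative function of $(W,\eta)$. By (14), the density of $\eta$ is at most $(1+1/n)^m\le1+C/T$ times that of $\mathcal N(\bar\zeta,\sigma^2I)$. Up to this factor, we may bound $\mathbb E\Xi$ under the latter law. Write $\mathbb E_*$ for expectation under that law, conditional on $W$.

Under $\mathbb E_*$, the vector $b_1$ is independent of $Q\eta$. By (12) and (15),

$$\mathbb E_*|b_1|^2\le|\omega|^2+(2+\kappa^2)\sigma^2/n.$$

Apply Lemma 3 to $Q\eta/\sigma$, so that $\lambda=|Q\bar\zeta|^2/\sigma^2$ and $\mathbb E_*|Q\eta|^{-2}=\gamma/\sigma^2$. We use

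$$|b|^2=\beta|b_1|^2+(1-\beta)|b_0|^2-\beta(1-\beta)|b_1-b_0|^2,$$

together with $\mathbb E_*[\beta(1-\beta)]\ge0$ and $\frac98|b_1-b_0|^2\le\frac32|b_1|^2+\frac92|b_0|^2$. They give

$$\begin{aligned}\mathbb E_*\Xi&\le\Big(1-2\gamma+\frac{3\gamma}{2\sigma^2}\Big)\mathbb E_*|b_1|^2+7\gamma|b_0|^2+\frac{2\kappa^2}n\\&\le\Big(1-\frac\gamma2\Big)|\omega|^2+C(1+\kappa^2)\Big[(1-2\gamma)\frac{\sigma^2}n+\frac1n+\gamma\varepsilon^2\Big].\end{aligned}$$

Lemma 3, (12) and (15) imply

$$\gamma\ge c\psi/\varepsilon^2,\qquad (1-2\gamma)\sigma^2/n\le C\psi,\qquad \gamma\varepsilon^2\le C\delta^{-2}\psi.$$

Average over $W$ using (16), and substitute into (17). The remaining terms $C|\omega|^2/T$ are absorbed because $\psi/\varepsilon^2\ge(\log^6T)/T$. This proves (10).

*Proof of (11).* Let $\chi$ be the coefficient of $y$ in $w'$, so that $\tau'\ge|\chi|$.

First suppose $T\tau\le T^{1/8}$. Then $\psi\ge T^{-1/4}$, and (2) gives $|y|\le CT^{1/8}+|\xi|$. Given $Y$, the variable $\chi$ is Gaussian with variance at least $(1+T|y|^2)^{-1}$. Bounding its density gives

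$$\mathbb E\psi'\le\frac1T+\mathbb E\sqrt{1+T|y|^2}\int_{\mathbb R}\min\{1,(Tx)^{-2}\}\,dx\le CT^{-3/8}\le\frac\psi2.$$

Now suppose $T\tau>T^{1/8}$. Then $\psi\le2T^{-1/4}$, $\sigma^2/n\le C\psi$ and $|\tilde\omega|\le C$. Apply (1), with the updated data, at $w_\circ+\tilde\omega$. By (13) and (14),

$$|\omega'-\tilde\omega|_G\le\mathcal E(w_\circ+\tilde\omega)^{1/2}+|\xi'|\le C+\sigma|\xi|+|\xi'|.$$

On the other hand,

$$|\omega'-\tilde\omega|_G\ge|Q\bar Z(\omega'-\tilde\omega)|=|\rho\chi/\tau-1|\,|Q\eta|.$$

We have $\tau/\rho=\tau+1/(n\tau)\ge2/\sqrt n$. Thus $\tau'<1/\sqrt n$ forces $|\rho\chi/\tau|\le1/2$. The last two displays and (15) then give

$$\sqrt n\,\delta\varepsilon\le|Q\eta|+\sigma|\xi|\le C\sigma(1+|\xi|+|\xi'|).$$

Since $\delta$ is independent of $(\xi,\xi')$, (16) bounds the probability of this event by $C\psi^2/\varepsilon^4$. If instead $\tau'\ge1/\sqrt n$, then $\psi'\le2/T$. Hence

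$$\mathbb E\psi'\le2/T+C\psi^2/\varepsilon^2\le2/T+\psi/2.\qquad∎$$

### 3) The New Action Is Ignored

Let $\omega_j$ be the value of $\omega$ in sweep $j$. By (1), $|\hat w|^2\le\mathcal E(0)\le CT$ in every sweep under consideration. With probability $1-o(1)$, therefore, $|\omega_j|\le T^{2/3}$ for all $0\le j\le2J$.

We first show that the chain comes close to $w_\circ$ before action $0$ arrives. For a sufficiently large constant $C_2$, (10) gives

$$\mathbb E|\omega'|^2\le\Big(1-\frac{c\log^6T}T\Big)|\omega|^2\qquad\text{when }C_2\varepsilon^2\log T<|\omega|^2\le T^{4/3}.$$

The probability that $\omega_0,\ldots,\omega_J$ all lie in this range is at most $T^{4/3}\varepsilon^{-2}e^{-c\log^2T}=o(1)$. With probability $1-o(1)$, there is thus a first index $j_0\in\{0,\ldots,J\}$ with $|\omega_{j_0}|^2\le C_2\varepsilon^2\log T$.

We next show that it stays close. Put $F=|\omega|^2+2C_1\psi\log T$. Then $F_{j_0}\le C\log^{-5}T$, and Lemma 4 gives

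$$\mathbb EF'\le F+4C_1(\log T)/T\qquad\text{whenever }|\omega|\le1.$$

Starting from $j_0$, stop at sweep $2J$ or when $F$ first exceeds $\log^{-2}T$. The expected value of $F$ at this time is at most $C\log^{-3}T$. By Markov's inequality, with probability $1-o(1)$,

$$|\omega_j|\le1/\log T\qquad\text{for all }J\le j\le2J.$$

With probability $1-o(1)$, all the variables $\xi_a$ in these sweeps are also at most $3\sqrt{\log T}$ in absolute value. For $a\in\{0,1\}$, equations (2) and (9), with $\rho_0=0$, then give uniformly

$$\tilde\mu_a=x_a^\top\theta+\rho_a(v_a-x_a^\top\theta)+\tau\sqrt{1-\rho_a}\,\xi_a=x_a^\top\theta_\circ+o(1).$$

Since $(x_1-x_0)^\top\theta_\circ=|x_1-x_0|/4>0$, action $0$ loses every comparison in these sweeps. The actual and auxiliary runs therefore agree throughout them.

Sweeps $J+1,\ldots,2J$ cover at least $\lfloor J/N\rfloor$ complete rounds. Since $N\le T/\log^5T$, at least $cJ/N$ of those rounds offer action $0$. Each costs $\bar g(\mu_0)-\bar g(\mu_1)\ge c$, by (8) and the continuity and strict monotonicity of $\bar g$. All other rounds have nonnegative regret.

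Hence $R_T(\mu)\ge cT/(N\log^4T)$ under (8). Multiplying by the prior probability $c\varepsilon^m$, and using $3m+4=3(r+\ell)+13$, proves the theorem. ∎
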